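\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Transport time in branched potential flow networks: A short proof of the tight bound for \textit{discrete} and \textit{selfish} operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Valves that can be throttled may meet the demands of a potential flow network sooner than valves that can only be switched on and off. Consider a tree of depth $m$ with one source, sinks at a common potential, a valve at each sink and the edge law $\Delta H=kQ^n$ ($n\geq1$). Kurian and Narasimhan showed that the ratio $\mathbf{R}$ of the two minimal operational times satisfies the tight bound $1\leq\mathbf{R}\leq m^{1-1/n}$, and that the price of anarchy does too. Their derivation transforms an arbitrary network into an extremal one.

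This paper gives a short, self-contained proof that needs no transformation. A weighted sum of the flow rates along one path has the same time integral under all schedules that meet the demand, and comparing the $1$-norm with the $n$-norm bounds this sum from both sides. The bound on $\mathbf{R}$ is also extended to sinks at different potentials, provided that all of them lie below the source potential and reverse flow is excluded.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Water and gas networks are examples of \textit{potential flow networks}, in which the flow on an edge is governed by the drop in potential along it. To deliver prescribed quantities to the consumers, an operator has to schedule the valves, which may be of ON/OFF type (discrete control) or freely adjustable (continuous control). Kurian and Narasimhan \cite{KN} determined how much time discrete control can lose on a single-source tree whose sinks share one potential. The worst ratio of operational times is $m^{1-1/n}$, where $m$ is the depth of the tree and $n$ is the exponent of the edge law. The same factor bounds the loss when consumers operate their valves selfishly. As reported in \cite{KN}, the case of three pipes had been treated in \cite{V}. The only earlier proof for general depth known to the author is that of \cite{KN}, which proceeds through several reductions and an analysis of how all flows respond to the closure of a valve. The objective here is to obtain the full result, including tightness and the price of anarchy, without these steps. The selfish schedule, the extremal networks and the use of two classical inequalities are taken from \cite{KN}. The new step is to apply the inequalities at each instant, in the given network, to a quantity whose time integral is fixed by the demand.

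\section{Problem statement}

\subsection{System description}\label{sec:system}

The system is that of \cite{KN}. The network is a finite tree rooted at the source, and its leaves are the sinks. The source has constant potential $H>0$ and all sinks have potential zero. Edge $e$ has resistance $k_e\geq0$ and carries a flow $Q_e\geq0$ away from the source, with potential drop
\begin{align*}
\Delta H_e=k_eQ_e^n ,
\end{align*}
where $n\geq1$ is a real number common to all edges. Let $P_v$ be the set of edges on the path from the source to sink $v$. The depth is $m=\max_v|P_v|$. Each $P_v$ contains an edge of positive resistance, as is necessary for the flow to be finite when the path is open.

Let $q=(q_v)\geq0$ be the vector of flow rates into the sinks. By the node balances, the edge flows and the total pipe loss on the way to $v$ are
\begin{align}
Q_e(q)=\sum_{w:\,e\in P_w}q_w,\qquad L_v(q)=\sum_{e\in P_v}k_e\,Q_e(q)^n. \label{eq:loss}
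\end{align}
The valve of sink $v$ adds a resistance $r_v\in[0,\infty]$ to the last edge of $P_v$. A vector $q\geq0$ is a \textit{state} for these valve settings if, for every sink $v$,
\begin{align}
L_v(q)+r_vq_v^n=H\quad\text{if } r_v<\infty,\qquad q_v=0\quad\text{if } r_v=\infty. \label{eq:state}
\end{align}
Continuous valves allow every value of $r_v$. Discrete valves allow only $r_v=0$ (fully open) and $r_v=\infty$ (closed). It is standard, and taken as part of the model in \cite{KN}, that each discrete setting has a state; a verification is included after Proposition~\ref{prop:exist}. If zero resistances leave the state undetermined, the proof of the main bound applies to any choice.

\subsection{Problem description}\label{sec:problem}

Fix a non-zero demand vector $d=(d_v)\geq0$. A \textit{schedule} of duration $T$ is a finite sequence of states, each held for a positive time. It is written as a step function $q(t)$ on $[0,T]$, and it meets the demand if
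\begin{align}
\int_0^Tq(t)\,dt=d. \label{eq:demand}
\end{align}
Let $t_d$ and $t_{cv}$ be the infima of the durations of such schedules with discrete and continuous valves, respectively. The first question is $\mathcal{P}1$: \textit{How large can $\mathbf{R}=t_d/t_{cv}$ be?}

In selfish operation, each sink keeps its valve fully open until its own demand is met, and closed from then on. Following \cite{KN}, call this schedule $\mathcal{S}$, and let $t_{\mathcal S}$ be its duration. While some valve is open, Equation~\ref{eq:state} forces $q\neq0$, so another sink is satisfied after a finite time. Hence $0<t_{\mathcal S}<\infty$. The second question is $\mathcal{P}2$: \textit{How large can the price of anarchy $\mathrm{PoA}=t_{\mathcal S}/t_{cv}$ be?}

\section{Results}

Results~\ref{res:bound} and~\ref{res:tight} together form the main theorem of \cite{KN}. They are proved in Appendix~\ref{app:main}.

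\subsection{For every network and demand of Section~2, both ratios lie between $1$ and $m^{1-1/n}$}\label{res:bound}

More precisely,
\begin{align}
1\leq\mathbf{R}\leq\mathrm{PoA}\leq m^{1-1/n}. \label{eq:main}
\end{align}
The proof looks only at the path to the sink that finishes last under $\mathcal S$. The sum of $k_e^{1/n}Q_e$ along this path is at least $H^{1/n}$ throughout $\mathcal S$, and at most $m^{1-1/n}H^{1/n}$ in any state. Its time integral is the same for all schedules that meet the demand.

\subsection{The bounds are tight for every depth $m\geq1$ and exponent $n\geq1$}\label{res:tight}

For each $\varepsilon\in(0,1)$, some network of depth $m$ and some demand give
\begin{align}
\mathbf{R}\geq(1-\varepsilon)\,m^{1-1/n}. \label{eq:tight}
\end{align}
Thus $m^{1-1/n}$ is the supremum of both $\mathbf{R}$ and PoA over networks of depth $m$ and their demands. Both ratios equal $1$ when only one sink has positive demand.

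\subsection{The bound on $\mathbf{R}$ also holds for unequal sink potentials below that of the source, if reverse flow is excluded}\label{res:unequal}

Let the potential of sink $v$ be lower than that of the source by $H_v>0$. Replace $H$ by $H_v$ in Equation~\ref{eq:state}, and continue to admit only states with $q\geq0$, for both types of valve. Then $1\leq\mathbf{R}\leq m^{1-1/n}$. The proof is given in Appendix~\ref{app:unequal}.

\section{Discussion}

\subsection{Comparing the proof with the derivation in \cite{KN}}

The derivation in \cite{KN} has three stages. It first reduces continuous operation to a single valve setting. It then shows that $\mathcal S$ can only become slower when the network is replaced by one from a class $\mathcal C$, in which all resistance lies on the path to the last open valve. This stage repeatedly splits states into new ones. It rests on three monotonicity propositions and on a concavity proposition for the response of the flows to throttling. Finally, the operational time is computed on $\mathcal C$ and estimated with the two inequalities of Proposition~\ref{prop:norm} below.

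In the present proof, the single chain in Equation~\ref{eq:chain} replaces all three stages. None of the four propositions on the response of the flows is used, and no flow rate under $\mathcal S$ has to be computed. Beyond the model equations, the only fact needed about the network is that a path cannot lose more potential than the source provides (Proposition~\ref{prop:loss}).

\subsection{The structure of the worst case follows as a consequence}

The networks of Appendix~\ref{app:tight} belong to $\mathcal C$, and their continuous valves stay at one setting. So the two intermediate results of \cite{KN}, that constant settings and the class $\mathcal C$ suffice to approach the supremum, are recovered.

The example also fits into any prescribed tree of depth $m$ in which every intermediate node has at least two children. Take a deepest path as the main line, and at each of its intermediate nodes select one sink whose path leaves the line there. Give zero resistance to the edges joining these sinks to the line. Give unit resistance to the other edges off the line, and zero demand to the other sinks. Those sinks receive no flow, so the calculation is unchanged. Any tree takes this form once edges in series are merged by adding their resistances. The supremum of $\mathbf R$ over resistances and demands on a fixed tree is therefore $m^{1-1/n}$, with $m$ measured after merging.

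\subsection{Sinks at different potentials}

Das, Kurian and Narasimhan \cite{DKN} conjectured, from numerical optimization on a basic class of networks, that the bound on $\mathbf{R}$ is unchanged when the sinks are at different heads. Result~\ref{res:unequal} confirms this for single-source trees with all sinks below the source and no reverse flow. No claim is made about the price of anarchy in that setting, or about schedules in which one sink feeds another.

\newpage
\appendix
\renewcommand{\appendixname}{}
\renewcommand{\thesection}{\Alph{section}}

\noindent{\large\textbf{Appendices}}

\section{Preliminary results}

Two elementary facts are needed. The first is the classical comparison of the $1$-norm with the $n$-norm.

\begin{prop}\label{prop:norm}
For real numbers $x_1,\dots,x_m\geq0$ and $n\geq1$,
\begin{align*}
\Big(\sum_i x_i^n\Big)^{1/n}\leq\sum_i x_i\leq m^{1-1/n}\Big(\sum_i x_i^n\Big)^{1/n}.
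\end{align*}
\end{prop}

\begin{proof}
Unless all $x_i$ vanish, scale them so that $\sum x_i^n=1$. Then each $x_i\leq1$, so $\sum x_i\geq\sum x_i^n=1$. Convexity of $x^n$ gives $(\frac1m\sum x_i)^n\leq\frac1m$, that is, $\sum x_i\leq m^{1-1/n}$.
\end{proof}

\begin{prop}\label{prop:loss}
In every state $q$ of a network as in Section~\ref{sec:system}, $L_v(q)\leq H$ for every sink $v$, even if its valve is closed.
\end{prop}

\begin{proof}
If no edge of $P_v$ carries flow, then $L_v(q)=0$. Otherwise, the last edge of $P_v$ that carries flow feeds some sink $w$ with $q_w>0$. The path $P_w$ contains every edge of $P_v$ that carries flow, so $L_v(q)\leq L_w(q)$. Equation~\ref{eq:state} gives $L_w(q)\leq H$.
\end{proof}

\section{The tight bound on the ratio of operational times}\label{app:main}

\subsection{A weighted sum of flows along one path gives the bound}\label{app:upper}

For a sink $v$, define
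\begin{align*}
W_v(q)=\sum_{e\in P_v}k_e^{1/n}\,Q_e(q).
\end{align*}
This sum has at most $m$ terms, and their $n$th powers add up to $L_v(q)$. By Proposition~\ref{prop:norm}, for every $q\geq0$,
\begin{align}
L_v(q)^{1/n}\leq W_v(q)\leq m^{1-1/n}L_v(q)^{1/n}. \label{eq:compare}
\end{align}
Also, $W_v$ is \textit{linear} in $q$. By Equation~\ref{eq:demand}, its integral over any schedule that meets the demand is $W_v(d)$.

Let $q(t)$ be the schedule $\mathcal S$, and let $v$ be a sink that finishes last in it. The valve of $v$ is fully open throughout, so $L_v(q(t))=H$. Let $p(t)$ be any schedule with continuous valves that meets the demand, and let $T$ be its duration. By Proposition~\ref{prop:loss}, $L_v(p(t))\leq H$. Equation~\ref{eq:compare} now gives
\begin{equation}
\begin{split}
H^{1/n}\,t_{\mathcal S}&\leq\int_0^{t_{\mathcal S}}W_v(q(t))\,dt=W_v(d)\\
&=\int_0^{T}W_v(p(t))\,dt\leq m^{1-1/n}H^{1/n}\,T.
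\end{split}\label{eq:chain}
\end{equation}
Hence $t_{\mathcal S}\leq m^{1-1/n}t_{cv}$, and in particular $t_{cv}>0$. Every discrete setting is available to continuous valves, and $\mathcal S$ uses only discrete settings, so $t_{cv}\leq t_d\leq t_{\mathcal S}$. This proves Result~\ref{res:bound}. \qed

\subsection{Networks that approach the bound}\label{app:tight}

The following example makes explicit the choice indicated in \cite{KN}: rapidly increasing resistances along one line, with equal losses under continuous control.

Take a main line of edges $1,\dots,m$ from the source to sink $m$. For $i<m$, attach sink $i$ to the downstream end of edge $i$ by an edge of zero resistance (Figure~\ref{fig:line}). The depth is $m$. For $0<\varepsilon<1$, set
\begin{align*}
k_i=\frac{H}{m}\,\varepsilon^{-ni},\qquad d_i=\varepsilon^i-\varepsilon^{i+1}\ \ (i<m),\qquad d_m=\varepsilon^m.
\end{align*}

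\begin{figure}[ht]
\centering
\begin{tikzpicture}[sink/.style={circle,draw,inner sep=3pt}]
\node[draw] (s) at (0,0) {source};
\node[sink] (z) at (9.2,0) {$4$};
\draw[very thick] (s) -- node[above]{$k_1$} (2.6,0) -- node[above]{$k_2$} (4.8,0) -- node[above]{$k_3$} (7,0) -- node[above]{$k_4$} (z);
\foreach \j/\x in {1/2.6,2/4.8,3/7}{
  \fill (\x,0) circle (2.5pt);
  \node[sink] (a\j) at (\x,-1.4) {$\j$};
  \draw (\x,0) -- node[right]{$0$} (a\j);
}
\end{tikzpicture}
\caption{The example for $m=4$. Edges are labelled with their resistances.}
\label{fig:line}
\end{figure}

\textit{Continuous valves.} When $q=d$, edge $i$ carries the flow $\varepsilon^i$ and loses the potential $H/m$. Thus $L_i(d)=iH/m\leq H$, and $d$ is a state for the settings $r_i=(H-L_i(d))/d_i^n$. Holding it for unit time meets the demand, so $t_{cv}\leq1$.

\textit{Discrete valves.} Two sinks $i<j$ cannot receive flow together. Both valves would be fully open, giving $L_i=L_j=H$, whereas $L_j\geq L_i+k_jq_j^n>L_i$. While sink $i$ receives flow, $k_iq_i^n\leq L_i=H$, so $q_i\leq m^{1/n}\varepsilon^i$. Since $d_i\geq(1-\varepsilon)\varepsilon^i$, each of the $m$ sinks must be supplied alone for a time of at least $(1-\varepsilon)m^{-1/n}$. Hence $t_d\geq(1-\varepsilon)m^{1-1/n}$, which gives Equation~\ref{eq:tight}.

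Finally, if only one sink of a network has positive demand, its flow rate is largest when its valve is fully open, so $t_{cv}=t_d=t_{\mathcal S}$. This proves Result~\ref{res:tight}. \qed

\section{Extension to sinks at different potentials}\label{app:unequal}

This appendix uses the setting of Result~\ref{res:unequal}. Some sinks may now have to wait with their valves closed to avoid reverse flow. A suitable state is found by the classical device of minimizing a convex function of the flows \cite{C}.

\begin{prop}\label{prop:exist}
For every set $U$ of sinks, there is a state $q$ with discrete valves such that $q_v=0$ for $v\notin U$ and $L_v(q)\geq H_v$ for $v\in U$.
\end{prop}

\begin{proof}
Over the vectors $q\geq0$ that vanish outside $U$, minimize
\begin{align*}
F(q)=\frac1{n+1}\sum_ek_e\,Q_e(q)^{n+1}-\sum_vH_vq_v .
\end{align*}
Every $P_v$ contains an edge of positive resistance, so the first sum is at least a positive constant times $(\max_vq_v)^{n+1}$. Hence a minimizer $q$ exists. For $v\in U$, the derivative $\partial F/\partial q_v=L_v(q)-H_v$ is non-negative there, and it is zero if $q_v>0$. Thus $q$ is a state when exactly the valves with $q_v>0$ are fully open and the rest are closed.
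\end{proof}

When all $H_v$ equal $H$, Proposition~\ref{prop:loss} gives $L_v(q)=H$ on the whole of $U$. The same $q$ is then a state with all valves of $U$ fully open and the others closed, which verifies the existence statement in Section~\ref{sec:system}.

\begin{proof}[Proof of Result~\ref{res:unequal}]
As before, $t_{cv}\leq t_d$. For the upper bound, a continuous schedule is replaced one state at a time, as in the first stage of \cite{KN}. Suppose that it holds a state $p\neq0$ for a time $\tau$. It suffices to deliver $\tau p$ with discrete valves in a time of at most $m^{1-1/n}\tau$.

Let $U$ be the set of sinks that have not yet received their share $\tau p_v$. While $U$ is non-empty, the state given by Proposition~\ref{prop:exist} is non-zero, because $L_v\geq H_v>0$ on $U$. Hold this state until a sink leaves $U$, and repeat. The result is a discrete schedule $q(t)$ that delivers $\tau p$ in some finite time $\tau'$.

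Let $v$ be a sink that leaves $U$ last. Then $L_v(q(t))\geq H_v$ throughout. Moreover $p_v>0$, so the state equation gives $L_v(p)\leq H_v$. By Equation~\ref{eq:compare} and linearity,
\begin{align*}
H_v^{1/n}\,\tau'\leq\int_0^{\tau'}W_v(q(t))\,dt=\tau\,W_v(p)\leq m^{1-1/n}H_v^{1/n}\,\tau .
\end{align*}
Thus $\tau'\leq m^{1-1/n}\tau$. Summing over the states of the continuous schedule and taking the infimum gives $t_d\leq m^{1-1/n}t_{cv}$.
\end{proof}

\end{document}
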